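# How many distances can metric pruning save? A power-of-four law for complete linkage on random spherical data of logarithmic dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nanni used the triangle inequality to save distance computations in hierarchical agglomerative clustering (HAC). On random data he observed that the savings vanish as the dimension grows, and that complete linkage gains less than single linkage. We ask how much of this is unavoidable, for any algorithm that is correct on every metric. The data are $N$ uniform points on the unit sphere of $\mathbb R^n$, with the angular distance, and $n/\log_2 N$ tends to a positive constant. If this constant exceeds $2/\log_2\frac{1+\sqrt5}{2}\approx 2.88$, both linkages need almost all distances. Below this threshold, single linkage can save a factor polynomial in $N$, while complete linkage can save only a bounded factor. We determine that factor: outside a discrete set of critical constants, it converges to an explicit power of four.

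## 1 Introduction

When distances are expensive, a natural measure of an HAC algorithm is its *gain factor*: $\binom N2$ divided by the number of distances it computes. Nanni [10] obtained large gain factors by computing the distances from a few *pivots* and bounding the others through the triangle inequality. His analysis covers well-separated clusters. For unstructured data he reported two experimental findings. The gain deteriorates quickly with the dimension, and in low dimension it is much smaller for complete linkage than for single linkage.

Could better pivots, or a different pruning scheme, remove these effects? We answer this for uniform data on a sphere, in the range of dimensions where pruning ceases to work. As in [10], an algorithm may rely on the metric axioms only.

Let $N$ points be drawn independently and uniformly from the unit sphere of $\mathbb R^n$, with $d(a,b)=\arccos\langle a,b\rangle$. Suppose that, as $n\to\infty$,

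$$N^{-2/n}\to q:=1-\rho^2,\qquad 0<\rho<1. \tag{1}$$

Thus $n/\log_2N\to 2/\log_2(1/q)$, and $\arccos\rho$ is the typical nearest-neighbour distance. Put

$$c_j=\rho\Big(\frac{1+\rho}{2}\Big)^{j},\qquad J=\#\{j\ge0:\ c_j>q\}, \tag{2}$$

and call $\rho$ *critical* if some $c_j$ equals $q$. Our main result, Theorem 1, says that for non-critical $\rho$ **the best possible gain factor for complete linkage converges to $4^J$.** Single linkage behaves differently, as the following table shows (the endpoints are rounded).

| $\lim n/\log_2N$ | Complete linkage | Single linkage |
|---|---|---|
| above 2.88 | 1 | 1 |
| 2.36 to 2.88 | 4 | $N^{\Omega(1)}$ |
| 2.05 to 2.36 | 16 | $N^{\Omega(1)}$ |
| 1.83 to 2.05 | 64 | $N^{\Omega(1)}$ |
| further intervals, accumulating at 0 | 256, 1024, … | $N^{\Omega(1)}$ |

The explanation is short. For a typical pair, the triangle inequality can prove lower bounds up to $\arccos q$ and no further. Single linkage does almost all its merging by height about $\arccos\rho$. Complete linkage only doubles its cluster sizes at each of the heights $\arccos c_j$. When the bounds give out, it still has about $N/2^J$ clusters, and one distance per pair of these clusters turns out to be both necessary and sufficient, up to lower-order terms.

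## 2 Background and related work

This section fixes the model of computation and relates the result to earlier work.

### 2.1 Hierarchical agglomerative clustering

HAC starts from singletons and repeatedly merges two closest clusters. Their distance is the *height* of the merge. The distance $d(A,B)$ between clusters is the smallest distance in $A\times B$ for single linkage, and the largest for complete linkage.

In both cases heights never decrease. Let $\mathcal C(h)$ be the partition reached after all merges of height at most $h$. Distinct clusters of $\mathcal C(h)$ are at distance greater than $h$. For complete linkage, each of them has diameter at most $h$.

**Definition 1.** An *exact algorithm* accesses the dataset only by computing distances between its objects. For every metric, and every outcome of its random choices, it returns the dendrogram of a valid HAC execution. All other operations, including real arithmetic, are free.

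The algorithms of [10] are exact, whatever pivots they use. Correctness on every metric is essential here: under a promise that the data are spherical, $nN$ distances would determine all the others.

### 2.2 Related work

Nanni [10] proves a gain of order $k$ for $k$ balanced, well-separated clusters, when merging stops at $k$ clusters. Augustine et al. [3] develop and evaluate triangle-inequality pruning for a wider family of problems, including spanning trees. In the worst case, exact minimum spanning trees need quadratically many distances even in constant doubling dimension [2]. That bound uses specially constructed metrics and does not address random data.

The closest result for random data concerns similarity search. Volnyansky and Pestov [11] show that indexes with $o(N/n)$ pivots cannot essentially beat a linear scan when $n=\omega(\log N)$ and $n=N^{o(1)}$. We treat the transition range $n=\Theta(\log N)$, allow every exact algorithm, and obtain the threshold and the limiting constant for clustering. Hetland [6] proves that pivot bounds are optimal for metric search by modifying the uncomputed distances. Proposition 3 applies this kind of argument to pairs of clusters. Analyses of complete linkage such as [1] concern the quality of its clusters rather than the number of distances it needs.

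Three tools are borrowed. Counting spherical configurations by maximizing a Gram determinant is familiar from lattice sieving [5]. Proposition 7 combines Borell's reverse hypercontractive inequality [4, 8] with an exposure argument in the style of Kleitman and Winston [7].

## 3 HAC with few distance computations

We give an algorithm for each linkage, followed by an obstruction that applies to all algorithms. Everything in this section holds for arbitrary metrics.

### 3.1 Distance approximations

Once all distances from a set $P$ of pivots are known, $d(a,b)$ lies between

$$l(a,b)=\max_{p\in P}|d(p,a)-d(p,b)|\qquad\text{and}\qquad u(a,b)=\min_{p\in P}\big(d(p,a)+d(p,b)\big).$$

Both algorithms take the first $k$ objects as pivots, at a cost of at most $kN$ distances.

### 3.2 Single linkage

We apply the selection rule of [10] to pairs of objects. The *key* of a pair is its distance if this has been computed, and $l(a,b)$ otherwise. Among pairs lying in different clusters, take one of smallest key. If its distance is known, merge the two clusters. Otherwise compute its distance. Repeat until one cluster remains. We call this algorithm LazySingle.

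**Proposition 1.** *LazySingle is exact. Apart from pivot distances, it computes $d(a,b)$ only if $l(a,b)$ is at most the height at which $a$ and $b$ join.*

*Proof.* Keys are lower bounds, so the smallest key is at most the smallest distance between current clusters. If that key is a true distance, the merge is therefore valid. Otherwise it equals $l(a,b)$ and is at most the next merge height, while $a$ and $b$ are still apart. □

### 3.3 Complete linkage

For complete linkage we first guess the dendrogram and then verify it, as in Figure 1. The guess treats the data as spherical. The verification uses only the triangle inequality.

> **Algorithm: GuessAndCheck**
> **Input:** a dataset, integers $k\ge n$, a height $h$
> **Output:** its complete-linkage dendrogram
>
> 1. Compute all distances from the $k$ pivots.
> 2. Regard their cosines as inner products. Factor the Gram matrix of the first $n$ pivots and solve for the coordinates of every object. If this does not give distinct unit vectors of $\mathbb R^n$, go to step 6. Otherwise let $\hat d$ be their angular distance.
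> 3. Run complete linkage on $\hat d$. Let $\hat{\mathcal C}(h)$ be the partition at height $h$, and $H(a,b)$ the height at which $a$ and $b$ join.
> 4. Compute $d(a,b)$ for
>    (a) every pair with $l(a,b)\le h$;
>    (b) one $\hat d$-farthest pair between each two clusters of $\hat{\mathcal C}(h)$;
>    (c) every pair with $u(a,b)>H(a,b)$.
> 5. If all computed distances agree with $\hat d$, return the dendrogram of step 3.
> 6. Compute all distances and run basic HAC.

**Fig. 1.** Complete linkage by guessing and verifying

**Proposition 2.** *GuessAndCheck is exact.*

*Proof.* Suppose it stops at step 5. Consider a merge of $A$ and $B$ at height $H$ in step 3. Every pair in $A\times B$ either has $u\le H$, or was computed in (c) and has $d=\hat d\le H$. Hence $d(A,B)\le H$.

It remains to show that $d(A',B')\ge H$ for any two current clusters, including $A$ and $B$. We know that $\hat d(A',B')\ge H$. If $H\le h$, a $\hat d$-farthest pair of $A'\times B'$ either was computed in (a), or has $d\ge l>h\ge H$. If $H>h$, then $A'$ and $B'$ are unions of clusters of $\hat{\mathcal C}(h)$, so $\hat d(A',B')$ is attained by a pair computed in (b). In both cases $d(A',B')\ge H$. □

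### 3.4 Distances that cannot be saved

**Definition 2.** A pair $\{a,b\}$ is *$h$-hidden* if $d(a,b)>h$ and $|d(x,a)-d(x,b)|\le h$ for every object $x\ne a,b$.

In other words, no third object used as a pivot shows that the distance exceeds $h$.

**Proposition 3.** *Consider either linkage, and suppose that the distances are distinct and different from $h>0$. Let $W$ count the pairs of distinct clusters $A,B\in\mathcal C(h)$, both of diameter at most $h$, for which every pair in $A\times B$ is $h$-hidden. Every exact algorithm computes at least $W-N$ distances on this dataset, even if it need not report merge heights.*

*Proof.* Take such clusters $A,B$. Define $d'$ by lowering all distances in $A\times B$ to $h$ and keeping the others.

To see that $d'$ is a metric, consider a triangle $a,b,x$ with $a\in A$ and $b\in B$. If $x\in A\cup B$, two sides equal $h$ and the third is at most $h$. Otherwise

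$$|d(x,a)-d(x,b)|\le h<d(a,b)\le d(x,a)+d(x,b).$$

Since $\min(d,h)=\min(d',h)$, the executions on $d$ and $d'$ agree until they reach $\mathcal C(h)$. At that point $A,B$ is the unique closest pair under $d'$. So $A\cup B$ is a cluster of every valid dendrogram of $d'$.

The dendrogram of $d$ has only $N-1$ non-singleton clusters. For at least $W-N$ of our pairs it therefore does not contain $A\cup B$. For each of these pairs the algorithm must compute a distance in $A\times B$, or it would give the same answer on $d$ and $d'$. Different pairs of clusters require different distances. □

## 4 Performance evaluation

We now evaluate these bounds on random data satisfying (1). We first determine what pivots can prove, then how many complete-linkage clusters are present at a given height, and finally combine the two.

Throughout, $\rho$, $j$ and all tolerances are fixed as $n\to\infty$. For random quantities, $o(\cdot)$ is meant in probability, and *whp* means with probability tending to 1. Almost surely the distances are distinct and avoid any fixed height, and the first $n$ points form a basis. Bounds on expected counts are turned into bounds in probability by Markov's inequality.

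### 4.1 The reach of pivots

A *correlation matrix* is a positive semidefinite matrix with unit diagonal.

**Proposition 4.** *Fix $m$. Let $K$ be a closed set of $m\times m$ correlation matrices, all of determinant at most $\Delta$. The expected number of $m$-tuples of distinct objects with Gram matrix in $K$ is at most*

$$N^m(\Delta+o(1))^{n/2}=N\big(\Delta/q^{m-1}+o(1)\big)^{n/2}.$$

*Proof.* The off-diagonal entries of the Gram matrix $G$ of $m$ independent uniform points have density

$$\frac{\Gamma(n/2)^m}{\Gamma_m(n/2)}(\det G)^{(n-m-1)/2}$$

on the bounded set of correlation matrices, where $\Gamma_m$ is the multivariate gamma function [9, Section 5.1]. The leading constant is $n^{O(1)}$. Integrate over $K$ and use (1). □

**Proposition 5.** *Let $0<h<\pi/2$.*

*(i) If $\cos h<q$, all but $o(N^2)$ pairs are $h$-hidden.*

*(ii) If $\cos h>q$, take $k=\lceil N^{1-\xi}\rceil$ pivots, where $\xi>0$ is small enough. Then $l(a,b)>h$ and $u(a,b)<\pi-h$ for all pairs, with an expected $O(N^{2-\xi})$ exceptions.*

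*Proof.* For any fixed $\tau>0$, Proposition 4 shows that the expected number of pairs with $|\langle a,b\rangle|\ge\tau$ is $N^{2-\Omega(1)}$. We discard these pairs. For small $\tau$, the others have $d(a,b)>h$.

(i) Put $\phi=d(x,a)$ and $\psi=d(x,b)$. If $a\perp b$, the Gram determinant of $a,b,x$ is

$$1-\cos^2\phi-\cos^2\psi=-\cos(\phi+\psi)\cos(\phi-\psi).$$

Here $|\phi-\psi|\le\pi/2$, so the determinant is at most $\cos h$ whenever $|\phi-\psi|\ge h$. By compactness, it stays below some $\Delta<q$ when $a\perp b$ is relaxed to $|\langle a,b\rangle|\le\tau$, with $\tau$ small. The expected number of such triples is at most $N^3(\Delta+o(1))^{n/2}=o(N^2)$.

(ii) Choose $h'\in(h,\pi/2)$ and $w$ with $q<w<\cos h'$. Condition on two non-pivots $a,b$ with $|\langle a,b\rangle|\le\tau$, and use the Gram–Schmidt basis of their plane. The projection $y$ of a pivot $p$ on this plane has density $\frac{n-2}{2\pi}(1-|y|^2)^{(n-4)/2}$.

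The point $y_0=(\sin\frac{h'}2,-\sin\frac{h'}2)$ has $1-|y_0|^2=\cos h'$, and it gives $d(p,b)-d(p,a)=h'$ when $a\perp b$. So, for small $\tau$, every $y$ within $\tau$ of $y_0$ has $1-|y|^2\ge w$ and gives $d(p,b)-d(p,a)>h$.

Each pivot thus succeeds independently with probability $\Omega(w^{n/2})$, which is at least $N^{-1+2\xi}$ for small $\xi$ and large $n$. All pivots fail with probability at most $\exp(-N^\xi)$. The same argument with $-b$ in place of $b$ gives the bound on $u$, because $d(p,-b)=\pi-d(p,b)$. Finally, at most $kN$ pairs contain a pivot. □

### 4.2 The lower levels of the dendrogram

In this subsection $d(A,B)$ and $\mathcal C(h)$ refer to complete linkage. Put $h_{-1}=0$ and $h_j=\arccos c_j$, so that $h_j$ increases to $\pi/2$. With $E$ denoting an all-ones matrix, define

$$G_0=(1),\qquad G_{j+1}=\begin{pmatrix}G_j&c_jE\\ c_jE&G_j\end{pmatrix}.$$

The matrix $G_j$ has order $m=2^j$. Its row sums all equal $\lambda_j=(1+\rho)^j$, and $mc_j=\rho\lambda_j$.

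Consider a matrix with $r$ diagonal blocks $G_j$ and all other entries equal to $c$, and put $t=mc/\lambda_j$. On vectors summing to zero in each block it acts blockwise as $G_j$. On vectors constant in each block it acts as $\lambda_j((1-t)I+tE)$. Its determinant is therefore

$$(\det G_j)^r(1-t)^{r-1}\big(1+(r-1)t\big). \tag{3}$$

Taking $r=2$ and $t=\rho$, we see by induction that $G_j$ is positive definite and $\det G_j=q^{m-1}$.

**Definition 3.** A *$(j,\varepsilon)$-group* is a tuple of $2^j$ distinct objects whose Gram matrix differs from $G_j$ by at most $\varepsilon$ in each entry. A cluster is called a $(j,\varepsilon)$-group if some ordering makes it one.

The next proposition limits the ways in which groups can merge.

**Proposition 6.** *For every $j\ge0$ and $\eta>0$, if $\varepsilon>0$ is small enough and $h^+>h_j$ is close enough to $h_j$, there are only $o(N)$*

*(a) triples of disjoint $(j,\varepsilon)$-groups at pairwise distance at most $h^+$;*

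*(b) pairs of disjoint $(j,\varepsilon)$-groups at distance at most $h^+$ whose concatenation is not a $(j+1,\eta)$-group.*

*Moreover, for $0<h<h_j$ and small enough $\varepsilon$, there are only $o(N)$*

*(c) pairs of disjoint $(j,\varepsilon)$-groups at distance at most $h$.*

*Proof.* For $r\in\{2,3\}$, let $K_r$ be the set of correlation matrices with $r$ diagonal blocks $G_j$ and all other entries at least $c_j$. It is compact and convex, and contains a positive definite matrix. Since $\log\det$ is strictly concave, the determinant has a unique maximizer on $K_r$.

The permutations preserving $G_j$ act transitively on its indices, as one sees by swapping halves recursively. We may apply them in each block separately, and also permute the blocks, without changing $K_r$ or the determinant. So all entries of the maximizer outside the diagonal blocks have a common value $c\ge c_j$. Expression (3) decreases strictly on $t\in[\rho,1]$, so $c=c_j$.

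For $r=2$ the maximum is $q^{2m-1}$, attained only at $G_{j+1}$. For $r=3$ it is

$$q^{3m-3}(1-\rho)^2(1+2\rho)<q^{3m-1}.$$

Now allow the diagonal blocks to differ from $G_j$ by $\varepsilon$, and require the other entries to be at least $\cos h^+$. When $r=2$, also require some entry to differ from that of $G_{j+1}$ by at least $\eta$. These compact sets decrease as $\varepsilon\downarrow0$ and $h^+\downarrow h_j$. On their intersection the determinant is strictly below $q^{rm-1}$, so the same holds on one of them. Proposition 4 gives (a) and (b).

For (c), apply (b) with $\eta<\cos h-c_j$. □

Conversely, large families of groups cannot all stay apart beyond height $h_j$. We prove this for all families at once, which avoids having to condition on the earlier merges.

**Proposition 7.** *Let $h_j<h<\pi/2$, let $\varepsilon,\xi>0$ be small enough, and put $M=\lceil N^{1-\xi}\rceil$. Whp, for all pairwise disjoint $(j,\varepsilon)$-groups $A_1,\dots,A_M,B_1,\dots,B_M$, some pair satisfies $d(A_i,B_{i'})\le h$, and some pair satisfies $d(A_i,-B_{i'})\le h$.*

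*Proof.* Let $p_\varepsilon$ be the probability that $m=2^j$ independent uniform points form a $(j,\varepsilon)$-group, and let $\mu_\varepsilon$ be their law conditioned on this event. We first study independent samples from $\mu_\varepsilon$.

*Step 1: a Gaussian description.* Let $\gamma$ be the law of an $m\times n$ standard Gaussian matrix $Z$. Fix an orthogonal $m\times m$ matrix $Q$ with first column $v=m^{-1/2}(1,\dots,1)^T$. By rotation invariance, a sample from $\mu_\varepsilon$ can be written as the rows of

$$X=G^{1/2}Q(ZZ^T)^{-1/2}Z,$$

where its Gram matrix $G$ is independent of $Z$.

Choose $t\in(0,\rho)$ with $tc_j/\rho>\cos h$. For $\tau>0$, let $R$ be the set of pairs $(Z,Z')$ such that all entries of

$$ZZ^T/n-I,\qquad Z'Z'^T/n-I,\qquad ZZ'^T/n-te_1e_1^T$$

are at most $\tau$ in absolute value. As $\tau,\varepsilon\to0$, the matrix $XX'^T$ tends uniformly on $R$ to $t\lambda_jvv^T$, whose entries equal $tc_j/\rho$. We can therefore fix $\tau$ so small that:

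- for every $\varepsilon\le\tau$, the relation $(Z,Z')\in R$ implies $d(X,X')\le h$;
- $(1-t^2)^{-1/2}\exp\big(2\tau/(1-t^2)\big)<q^{-1/2}$.

From now on $R$ does not depend on $\varepsilon$ or $\xi$.

*Step 2: sets that are not too small have many related pairs.* Let $\nu$ be the law of $(Z,Z')$ under which the first rows $z,z'$ are standard Gaussian vectors with coordinatewise correlation $t$, and all other rows are independent standard Gaussian vectors. Its density with respect to $\gamma\otimes\gamma$ is

$$(1-t^2)^{-n/2}\exp\frac{2t\langle z,z'\rangle-t^2|z|^2-t^2|z'|^2}{2(1-t^2)}.$$

On $R$ the numerator is at most $4\tau n$. By the choice of $\tau$ and by Chernoff bounds, there is $\kappa>0$ such that, for large $n$, this density is at most $Ne^{-\kappa n}$ on $R$, and $\nu(R)\ge1-e^{-\kappa n}$.

Reverse hypercontractivity [4, 8] states that, for non-negative $f$ and $g$,

$$\mathbb E[f(z)g(z')]\ge\big(\mathbb E[f^{1-t}]\;\mathbb E[g^{1-t}]\big)^{1/(1-t)}.$$

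Given measurable sets $S,T$ of matrices, take for $f,g$ their conditional probabilities given the first row. Since $f,g\in[0,1]$, we get $\nu(S\times T)\ge(\gamma(S)\gamma(T))^{1/(1-t)}$.

Set $\alpha=e^{-\kappa(1-t)n/6}$ and $\beta=e^{\kappa n/2}/N$. For large $n$, whenever $\gamma(S),\gamma(T)\ge\alpha$,

$$(\gamma\otimes\gamma)\big(R\cap(S\times T)\big)\ge\frac{e^{-\kappa n/3}-e^{-\kappa n}}{Ne^{-\kappa n}}\ge\beta. \tag{4}$$

*Step 3: independent samples.* Expose independent matrices $Z_1,\dots,Z_M$ in order. Let $T_i$ be the set of matrices $R$-related to none of the first $i$. Call step $i$ *wasted* if $\gamma(T_{i-1})\ge\alpha$ and $\gamma(T_{i-1}\setminus T_i)<\beta$.

Given the past, a step is wasted with probability less than $\alpha$. Otherwise the set $S$ of wasting values, together with $T=T_{i-1}$, would contradict (4).

For small $\xi$ and large $n$ we have $1/\beta\le M/2$. If $\gamma(T_M)\ge\alpha$, at most $1/\beta$ steps are not wasted, so this event has probability at most $2^M\alpha^{M/2}$. If $\gamma(T_M)<\alpha$, then $M$ further independent matrices all fall in $T_M$ with probability at most $\alpha^M$. Hence two independent families of $M$ samples from $\mu_\varepsilon$ have no cross pair within distance $h$ with probability at most $(3\sqrt\alpha)^M$.

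*Step 4: all families in the dataset.* Disjoint tuples of objects are independent. The expected number of pairs of families violating the first assertion is thus at most

$$\left(\frac{(N^mp_\varepsilon)^M}{M!}\right)^2(3\sqrt\alpha)^M\le\left(3\sqrt\alpha\,\Big(\frac{eN^mp_\varepsilon}{M}\Big)^2\right)^M.$$

Since $\det G_j=q^{m-1}$, Proposition 4 gives $N^mp_\varepsilon/M\le N^\xi e^{\zeta n}$ for large $n$, where $\zeta\to0$ as $\varepsilon\to0$. On the other hand, $\alpha$ decays exponentially at a rate independent of $\varepsilon$ and $\xi$. When these two are small, the expectation tends to zero.

The second assertion has the same proof, since $\mu_\varepsilon$ is invariant under $X\mapsto-X$. □

**Proposition 8.** *Let $j\ge0$, $h_{j-1}<h<h_j$ and $\varepsilon>0$. All but $o(N)$ objects lie in clusters of $\mathcal C(h)$ that are $(j,\varepsilon)$-groups. In particular, $|\mathcal C(h)|=N/2^j+o(N)$.*

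*Proof.* Denote the first assertion, at an arbitrary height $g$, by $\mathsf P(j,\varepsilon,g)$. Call a cluster of $\mathcal C(g)$ *good* if it is a $(j,\varepsilon)$-group and *bad* otherwise. When $\mathsf P(j,\varepsilon,g)$ holds, there are $o(N)$ bad clusters. We prove two implications.

*Waiting.* Let $g\le h<h_j$, and let $\varepsilon$ be small enough for Proposition 6(c) at height $h$. Then $\mathsf P(j,\varepsilon,g)$ implies $\mathsf P(j,\varepsilon,h)$.

Indeed, discard the $o(N)$ good clusters that lie within distance $h$ of another good cluster. No remaining good cluster shares a cluster of $\mathcal C(h)$ with another good one. It can therefore change only by joining a bad cluster, and each bad cluster accounts for at most one such change.

*Merging.* Suppose that $\mathsf P(j,\varepsilon,g)$ holds for some $g<h_j$ and all $\varepsilon>0$. Then, for every $\eta>0$, $\mathsf P(j+1,\eta,h^+)$ holds for all $h^+>h_j$ close enough to $h_j$.

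Indeed, fix $h^+<\pi/2$ as in Proposition 6. Then choose $\varepsilon$ and $\xi$ small enough for Propositions 6 and 7 at that height. Discard the $o(N)$ good clusters that occur in a configuration of type (a) or (b). Let $A$ be a remaining good cluster, and let $A^+\in\mathcal C(h^+)$ contain it. As $A^+$ has diameter at most $h^+$, it contains at most one other good cluster. There are three cases.

- $A^+$ contains a bad cluster. Each bad cluster accounts for at most two such $A$, so there are $o(N)$ of them.
- $A^+=A$. Such clusters are pairwise farther apart than $h^+$, so by Proposition 7 there are whp fewer than $2M=o(N)$ of them.
- $A^+$ consists of exactly two good clusters. Since $A$ was not discarded, $A^+$ is a $(j+1,\eta)$-group.

This proves the second implication.

Now $\mathsf P(0,\varepsilon,0)$ is trivial, so waiting gives the proposition for $j=0$. Assume it for $j$, and let $h_j<h<h_{j+1}$. We may decrease $\varepsilon$ until waiting applies at level $j+1$ and height $h$. Merging gives $\mathsf P(j+1,\varepsilon,h^+)$ for some $h^+<h$, and waiting then gives $\mathsf P(j+1,\varepsilon,h)$. □

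### 4.3 The optimal gain factor

Recall $J$ from (2). The inequality $c_0>q$ is equivalent to $\rho>\rho_0:=(\sqrt5-1)/2$.

**Theorem 1.** *Let the dataset consist of $N$ independent uniform points on the unit sphere of $\mathbb R^n$, with the angular distance, and assume (1).*

*(i) If $\rho$ is not critical, every exact complete-linkage algorithm has gain factor at most $4^J+o(1)$, and some exact algorithm has gain factor at least $4^J-o(1)$. If $\rho$ is critical, the same holds with $4^{J+1}$ in the upper bound.*

*(ii) If $\rho<\rho_0$, every exact single-linkage algorithm has gain factor $1+o(1)$.*

*(iii) If $\rho>\rho_0$, there is $\delta=\delta(\rho)>0$ such that LazySingle, with a suitable number of pivots, whp has gain factor at least $N^\delta$.*

*Proof.* *(i), upper bound.* Let $j$ be the least index with $c_j<q$. It equals $J$ if $\rho$ is not critical, and $J+1$ otherwise. Choose $h\in(h_{j-1},h_j)$ with $\cos h<q$.

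By Proposition 8, $\mathcal C(h)$ has $N/2^j+o(N)$ clusters. By Proposition 5(i), only $o(N^2)$ pairs of objects are not $h$-hidden, and each of them spoils at most one pair of clusters. Proposition 3 shows that every exact algorithm computes at least $4^{-j}\binom N2-o(N^2)$ distances.

*(i), attainment.* For $J=0$, use basic HAC. For $J\ge1$ we have $c_{J-1}>q$, so we can choose $h\in(h_{J-1},h_J)$ with $\cos h>q$. Run GuessAndCheck with this $h$ and with $k=M=\lceil N^{1-\xi}\rceil$, where $\xi$ is small.

Almost surely $\hat d=d$, so step 6 is not reached. Step 1 costs $o(N^2)$, and so does step 4(a), by Proposition 5(ii). By Proposition 8, step 4(b) costs at most $4^{-J}\binom N2+o(N^2)$.

A pair computed in step 4(c) has $u(a,b)\ge\pi-h$ or $H(a,b)<\pi-h$. There are $o(N^2)$ pairs of the first kind, again by Proposition 5(ii). For the second kind, apply Proposition 7 with $j=0$, which is allowed since $h>h_0$. Whp every set of $2M$ objects contains $a,b$ with $d(a,-b)\le h$, that is, $d(a,b)\ge\pi-h$. So every cluster formed below height $\pi-h$ has fewer than $2M$ objects, and there are at most $NM=o(N^2)$ pairs of the second kind.

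*(ii).* Since $c_0<q$, we can choose $h\in(0,h_0)$ with $\cos h<q$. By Proposition 6(c) with $j=0$, only $o(N)$ pairs lie within distance $h$. All but $o(N)$ objects are therefore single-linkage singletons at height $h$. Propositions 5(i) and 3 give the lower bound $\binom N2-o(N^2)$.

*(iii).* Choose $h\in(h_0,\pi/2)$ with $\cos h>q$, and take $k=M=\lceil N^{1-\xi}\rceil$ with $\xi$ small. Join two objects by an edge if their distance is at most $h$. By Proposition 7 with $j=0$, whp there is an edge between any two disjoint sets of $M$ objects.

If all components had fewer than $M$ objects, some union of components would have size in $[M,2M)$ and no edge to its complement, which is impossible. So some component has at least $M$ objects, and then fewer than $M$ objects lie outside it.

Pairs inside this component join by height $h$. By Proposition 1, LazySingle computes at most $kN+MN$ distances, plus those with $l(a,b)\le h$. By Proposition 5(ii), the total is whp $o(N^{2-\xi/2})$. Take $\delta=\xi/2$. □

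The first three critical values of $\rho$ are $(\sqrt5-1)/2$, $2/3$ and $(\sqrt{41}-5)/2$. The fourth is the real root of $\rho(1+\rho)^2=8(1-\rho)$. They give the table in Section 1.

**Corollary 1.** *The upper bounds on the gain factor in Theorem 1(i) and (ii) also hold for the Euclidean distance on the same data. They hold as well for the variant in [10] that returns the hierarchy built until a prescribed number of clusters remain, provided this number is $o(N)$.*

*Proof.* The Euclidean distance is $f\circ d$, where $f(x)=2\sin(x/2)$. On $[0,\pi]$ this function is strictly increasing and concave, with $f(0)=0$. It therefore preserves both the metric axioms and the order of merges, and we may apply it to the metrics $d$ and $d'$ of Proposition 3.

For the second claim, the merge that distinguishes $d'$ from $d$ takes place while $\Omega(N)$ clusters remain. □

## 5 Conclusions

On uniform spherical data of logarithmic dimension, both effects seen in Nanni's experiments are limits of the triangle inequality itself. No exact algorithm saves a constant fraction of the distances when $n/\log_2N$ tends to a limit above $2.88\ldots$. Below that threshold, random pivots already give single linkage a polynomial gain. Complete linkage is held to a bounded gain, which is asymptotically exactly $4^J$ at non-critical values, however the distances are chosen.

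These results are asymptotic and make no numerical prediction for datasets of a few thousand objects. We leave open (i) the optimal exponent of the single-linkage gain; (ii) the growth of the complete-linkage gain when $n=o(\log N)$; and (iii) whether the factor $4^J$ can be reached without reconstructing coordinates to guide the choice of distances.
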